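\documentclass[12pt]{amsart}
\usepackage{amsfonts, amsmath, amssymb}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{construction}{Construction}

\providecommand{\pre}{\mathrm{Pre}}
\providecommand{\suf}{\mathrm{Suf}}
\providecommand{\bd}[1]{\boldsymbol{#1}}

\begin{document}
\title[Weighted bounds for non-overlapping codes]{Sharp weighted bounds on the size of variable-length non-overlapping codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 94A45; Secondary 68R15}
\keywords{non-overlapping code, variable-length, average length, Kraft inequality}

\begin{abstract}
A code is non-overlapping if no nontrivial prefix of a codeword is a suffix of a codeword and no codeword occurs inside another. Wang and Wang proved that a $q$-ary non-overlapping code with lengths at most $n$ has at most $C(n,q)$ words, the maximum for fixed length $n$. We show that, for all $q\ge3$ and $n\ge 2$, it suffices that the \emph{average} length be at most $n$. For fixed $q\ge2$ and large $n$, the bound $C(n,q)$ still holds when a word of length $n-j$ is counted $(q-1)q^{j-1}$ times for $1\le j\le\frac16\log_q n$, and none of these weights can be increased. For fixed $q$, we also determine the possible length distributions in $[n-o(n),n]$ up to a factor $1+o(1)$, and the minimum average length of a code of given large size up to an additive $o(1)$.
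\end{abstract}

\maketitle

\section{Introduction}

Non-overlapping codes come from work of Gilbert and Levenshtein on synchronization~\cite{Gilbert60,Leven64}. Two occurrences of codewords in a string can never share a position, so codewords can be recognized without knowing where the transmission began.

Let $C(n,q)$ be the largest size of a $q$-ary non-overlapping code whose words all have length $n$. Levenshtein~\cite{Leven70} proved that
\begin{equation}\label{eq:lev}
C(n,q)\le\Big(1-\frac1n\Big)^{n-1}\frac{q^n}{n},
\end{equation}
and Blackburn~\cite{Blackburn15} showed that equality holds when $n$ divides $q$. Recently Chee~\cite{Chee26} determined $C(n,q)$ for fixed $n$ and large $q$, and Blackburn~\cite{Blackburn26} proved that $C(n,q)\sim(q-1)q^{n-1}/(en)$ for fixed $q$.

For variable-length codes, constructions and recursive bounds appear in~\cite{Bilotta17,WW22}. Shen, Shangguan, Lin and Ge~\cite{Shen24} extended \eqref{eq:lev} to non-overlapping codes $S$ with lengths at most $n$. For such codes, the main theorem of Wang and Wang~\cite{WW25} states that
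\begin{equation}\label{eq:ww}
|S|\le C(n,q).
\end{equation}
They also asked for the minimum average length of a code with $M$ words, where $C(n-1,q)<M\le C(n,q)$, and placed it between $n-2$ and $n$ as $q\to\infty$. Better estimates of $C(n,q)$ do not answer this question, because \eqref{eq:ww} counts short and long words alike.

In this paper we determine how much more a short word should count. Let $s_i$ be the number of words of length $i$ in $S$. Our main result (Theorem~\ref{thm:main}) is that, for fixed $q$, large $n$ and $k=\lfloor\frac16\log_q n\rfloor$,
\begin{equation}\label{eq:intro}
s_n+(q-1)\sum_{j=1}^{k}q^{j-1}s_{n-j}+\sum_{j>k}F^{(k)}_js_{n-j}\le C(n,q),
\end{equation}
where the positive integers $F^{(k)}_j$ are generalized Fibonacci numbers. There is no error term, and each of the first $k$ weights is best possible (Theorem~\ref{thm:tight}). With the smaller weights $\lceil q/2\rceil^j$, the inequality holds for all $n$ and $q$ (Theorem~\ref{thm:all}). Consequently, for $q\ge3$, the bound \eqref{eq:ww} holds for all codes of average length at most $n$. Binary codes of average length $n$ can be larger, by an asymptotic factor of exactly $3/2$.

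For fixed $q$, the weights $(q-1)q^{j-1}$ describe all length distributions in $[n-o(n),n]$ up to a factor $1+o(1)$ (Theorem~\ref{thm:char}). For arbitrary lengths, we show that a known necessary condition of Kraft type becomes sufficient after one symbol is added to each word, or two symbols if $q=2$ (Theorem~\ref{thm:kraft}). Finally, we answer the question of Wang and Wang within $2/(q-2)$ for all $q,n\ge3$, and within $o(1)$ for each fixed $q\ge2$. For fixed $q\ge3$ and large $n$, our formula is exact unless $M/C(n-1,q)$ is close to $2$ (Theorem~\ref{thm:avg}).

We start from the nested partitions of Fimmel et al.~\cite{Fimmel23} and Stanovnik, Mo\v{s}kon and Mraz~\cite{Stan24}, in the power series form used for fixed length in~\cite{Blackburn26,Chee26}. The main new ingredient is a stability estimate (Lemma~\ref{lem:key}). It determines the sizes of the first $k$ partitions for any code that could violate \eqref{eq:intro}, after which an exact argument applies.

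Section~\ref{sec-pre} fixes notation. Section~\ref{sec-bound} proves the upper bounds, and Section~\ref{sec-tight} gives the matching constructions. Section~\ref{sec-avg} treats the average length, and Section~\ref{sec-con} lists some remaining questions.

\section{Preliminaries}\label{sec-pre}

Throughout, $n,q\ge2$ are integers and $c=(q-1)/q$. A code is a finite set of words of length at least $2$ over $\mathbb{Z}_q$. The sets of nonempty proper prefixes and suffixes of a word $\bd w$ are $\pre(\bd w)$ and $\suf(\bd w)$. For a set of words, $\pre$ and $\suf$ denote the corresponding unions.

\begin{definition}[Non-overlapping codes]
A code $S$ is \emph{non-overlapping} if $\pre(S)\cap\suf(S)=\emptyset$ and no word of $S$ is a proper subword of another. Its \emph{length enumerator} is $S(z)=\sum_i s_iz^i$.
\end{definition}

Sequences vanish at indices where they have not been defined. In asymptotic statements $q$ is fixed, and implied constants depend only on $q$.

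\begin{definition}[Splittings]
Let $S(z)=\sum_{i\ge2}s_iz^i$ be a polynomial with nonnegative integer coefficients. A \emph{splitting} of $S(z)$ is a pair of series $X=\sum_{t\ge1}x_tz^t$ and $Y=\sum_{t\ge1}y_tz^t$ with nonnegative integer coefficients such that
\begin{equation}\label{eq:split}
(1-X)(1-Y)=1-qz+S(z).
\end{equation}
It is \emph{$k$-saturated} if $X$ or $Y$ is congruent to $(q-1)(z+\dots+z^k)$ modulo $z^{k+1}$.
\end{definition}

The definition is symmetric in $X$ and $Y$. In coefficients, \eqref{eq:split} reads
\begin{equation}\label{eq:rec}
x_1+y_1=q,\qquad x_t+y_t+s_t=w_t:=\sum_{a+b=t}x_ay_b\quad(t\ge2).
\end{equation}
A nonnegative integer solution for $t\le\deg S(z)$ extends to a splitting by taking $x_t=0$ and $y_t=w_t$ afterwards. If $S(z)\ne0$, then $x_1,y_1\ge1$, since otherwise every $w_t$ vanishes.

For $k\ge1$, define the generalized Fibonacci numbers by
\[
\sum_{j\ge0}F_j^{(k)}z^j=\frac1{1-(q-1)(z+\dots+z^k)}.
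\]
Then $F^{(k)}_0=1$, $F^{(k)}_j=(q-1)q^{j-1}$ for $1\le j\le k$, and
\begin{equation}\label{eq:fib}
F^{(k)}_j=qF^{(k)}_{j-1}-(q-1)F^{(k)}_{j-k-1}\qquad(j\ge2).
\end{equation}

\begin{theorem}[{Blackburn \cite[Theorems 1 and 6]{Blackburn26}}]\label{thm:B}
For fixed $q$,
\[
\frac c{en}-O(n^{-2}\log n)\le q^{-n}C(n,q)\le\frac{c+o(1)}{en}.
\]
\end{theorem}

Both bounds also follow from Lemmas~\ref{lem:key}--\ref{lem:beta} below, whose proofs do not use Theorem~\ref{thm:B}.

\section{Weighted upper bounds on variable-length non-overlapping codes}\label{sec-bound}

We first relate codes to splittings. The following is the construction of~\cite{Fimmel23,Stan24}, with a third part set aside at each length.

\begin{construction}\label{cons:part}
Partition $W_1=\mathbb{Z}_q$ into $L_1$ and $R_1$. For $t\ge2$, let $W_t=\bigcup_{a+b=t}L_aR_b$, where products denote concatenation, and partition $W_t$ into $L_t$, $R_t$ and $S_t$. Parts may be empty. Write $W,L,R$ for the unions over all $t$.
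\end{construction}

\begin{lemma}\label{lem:split}
A polynomial $S(z)$ is the length enumerator of a non-overlapping code if and only if it has a splitting. In every splitting, $w_t\le C(t,q)$ for all $t\ge2$.
\end{lemma}

\begin{proof}
We establish three properties of Construction~\ref{cons:part}.

First, $\pre(W)\cap\suf(W)=\emptyset$. Otherwise take a shortest $\bd p$ in this intersection, and a shortest $\bd w\in W$ with $\bd p\in\pre(\bd w)$. Write $\bd w=\bd l\bd r$ with $\bd l\in L$ and $\bd r\in R$. The choice of $\bd w$ gives $|\bd p|\ge|\bd l|$. If this were strict, deleting $\bd l$ from the front of $\bd p$ would give a shorter word in $\pre(\bd r)\cap\suf(W)$. So $\bd p\in L$. Symmetrically $\bd p\in R$, a contradiction.

Second, the union defining $W_t$ is disjoint. Indeed, $\bd l\bd r=\bd l'\bd r'$ with $|\bd l|<|\bd l'|$ would give a word in $\suf(\bd l')\cap\pre(\bd r)$.

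Third, no $\bd s\in S_t$ is a proper subword of a word in $W$. Otherwise let $\bd l\bd r$ be a shortest such word. As $\bd s\notin L\cup R$, the occurrence of $\bd s$ meets both $\bd l$ and $\bd r$. By the first property it covers both entirely, a contradiction.

Given a splitting, the second property lets us choose parts of sizes $x_t,y_t,s_t$ inductively. By the other two, $\bigcup_tS_t$ is non-overlapping. So is each $W_t$, whence $w_t\le C(t,q)$.

Conversely, let $S$ be non-overlapping. Run the construction with $L_t=W_t\cap\pre(S)$ and $S_t=W_t\cap S$, which are disjoint. The sizes of the parts give a splitting of $S(z)$, provided that $S\subseteq W$. Write $\bd s\in S$ as a product of as few words of $W$ as possible. If there are at least two factors, none is in $S$, the first is in $L$, and the last is in $R$. Then a factor in $L$ is directly followed by one in $R$, and the two can be merged. This contradicts minimality, so $\bd s\in W$.
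\end{proof}

The next lemma plays the role of the padding argument in~\cite{WW25}.

\begin{lemma}\label{lem:ext}
Let $(X,Y)$ be a splitting of $S(z)$, and let $U=\sum_ju_jz^j=1/(1-X)$. Then $\sum_{j\ge0}u_js_{n-j}\le C(n,q)$ for all $n\ge2$.
\end{lemma}

\begin{proof}
We have $(1-X)(1-Y-S(z)U)=1-qz$, so $(X,Y+S(z)U)$ is a splitting of $0$. By \eqref{eq:rec} and Lemma~\ref{lem:split}, the coefficient of $z^n$ in $Y+S(z)U$ is at most $C(n,q)$.
\end{proof}

\begin{theorem}\label{thm:all}
For all $n,q\ge2$, every $q$-ary non-overlapping code $S$ satisfies
\[
\sum_{j\ge0}\lceil q/2\rceil^js_{n-j}\le C(n,q).
\]
If $q=2$ and $|S|\ge2$, the weights may be replaced by $F^{(2)}_j=1,1,2,3,5,\dots$
\end{theorem}

\begin{proof}
Take a splitting with $x_1\ge y_1$. Then $u_j\ge\lceil q/2\rceil^j$, and Lemma~\ref{lem:ext} applies. If $q=2$ and $|S|\ge2$, then $x_1=y_1=1$ and $x_2+y_2+s_2=1$. The case $s_2=1$ forces $w_t=0$ for $t\ge3$, and hence $|S|=1$. So by symmetry we may assume $x_2=1$, which gives $u_j\ge F_j^{(2)}$.
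\end{proof}

\begin{corollary}\label{cor:avg}
Let $S$ be a non-overlapping code with $|S|\ge2$ and average length $\ell$. For every $n\ge2$,
\begin{align*}
(n+1-\ell)|S|&\le C(n,q)&&\text{if }q\ge3,\\
(n+2-\ell)|S|&\le C(n,2)+C(n+1,2)&&\text{if }q=2.
\end{align*}
In particular, if $q\ge3$ and $\ell\le n$, then $|S|\le C(n,q)$.
\end{corollary}

\begin{proof}
We have $(n+1-\ell)|S|\le\sum_{j\ge0}(j+1)s_{n-j}$ and $j+1\le2^j$, which proves the first bound. For the second, add the inequalities for $n$ and $n+1$, and use $j+1\le F^{(2)}_j+F^{(2)}_{j-1}$.
\end{proof}

The binary case is a true exception. The non-overlapping code
\[
\{01011,\ 000011,\ 010011,\ 0100011\}
\]
has four words and average length $6$, while $C(6,2)=3$~\cite{Chee13}.

We now turn to the optimal weights. Fix a splitting of a nonzero $S(z)$ and an integer $k\ge1$. Let $\xi_t,\eta_t,\sigma_t,\omega_t$ be $x_t,y_t,s_t,w_t$ divided by $q^t$, and put
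\[
p_j=1-\sum_{a\le j}\xi_a,\qquad p'_j=1-\sum_{b\le j}\eta_b\qquad(j\ge0),
\]
with $p_j=p_j'=0$ for $j<0$. Set $\varepsilon=0$ if the splitting is $k$-saturated, and $\varepsilon=q^{-k-1}$ otherwise.

For $t\ge2$, each of the equations $\sum_{a<t}\xi_az^a=1$ and $\sum_{b<t}\eta_bz^b=1$ has a unique positive root. Let $\theta_t$ be the larger of the two. By \eqref{eq:rec},
\[
\Big(1-\sum_{a<t}\xi_az^a\Big)\Big(1-\sum_{b<t}\eta_bz^b\Big)=1-z+\sum_{i<t}\sigma_iz^i+T_t(z),
\]
where $T_t(z)=\sum_{a,b<t\le a+b}\xi_a\eta_bz^{a+b}$. Evaluating at a root, as in Chee's proof of \eqref{eq:lev} in~\cite{Chee26}, gives
\begin{equation}\label{eq:root}
\sum_{i<t}\sigma_i\theta_t^i+T_t(\theta_t)=\theta_t-1.
\end{equation}
Hence $\theta_t\ge1$, and
\begin{equation}\label{eq:crude}
\xi_t+\eta_t+\sigma_t=\omega_t\le T_t(1)\le(\theta_t-1)\theta_t^{-t}\le1/t.
\end{equation}

\begin{lemma}\label{lem:basic}
\emph{(i)} For $j\ge1$ we have $0<p_j,p'_j\le1$ and
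\[
\xi_j\le cp_{j-1}-\varepsilon p_{j-k-1},\qquad \eta_j\le cp'_{j-1}-\varepsilon p'_{j-k-1}.
\]
\emph{(ii)} For $K\ge1$ and $t\ge2$,
\[
\sum_{a+b=t,\ a,b>K}\xi_a\eta_b\le\frac6{t\sqrt K}.
\]
\end{lemma}

\begin{proof}
(i) Replace $z$ by $z/q$ in \eqref{eq:split} and divide by $1-z$. This yields
\[
p_j=\sum_{b=1}^j\eta_bp_{j-b}+\sum_{i\le j}\sigma_i\qquad(j\ge1).
\]
Since $\eta_1\ge1/q$, induction gives $p_j\ge p_{j-1}/q>0$. Thus $\xi_j=p_{j-1}-p_j\le cp_{j-1}$, which suffices if $\varepsilon=0$ or $j\le k$.

Suppose that $\varepsilon>0$ and $j>k$. We cannot have both $Y\equiv z$ and $S(z)\equiv0$ modulo $z^{k+1}$, since $(1-qz)/(1-z)=1-(q-1)(z+z^2+\cdots)$. So $Y-z$ or $S(z)$ has a positive coefficient in some degree $l\le k$. In either case
\[
p_j-p_{j-1}/q\ge q^{-l}p_{j-l}\ge q^{-k-1}p_{j-k-1},
\]
as required. The statements about $p'_j$ and $\eta_j$ follow by symmetry.

(ii) By symmetry, it is enough to bound the terms with $a\le b$ by $3/(t\sqrt K)$. Let $\bar\xi_a=\sum_{a\le i<t}\xi_i$, so that $T_t(1)=\sum_{a=1}^{t-1}\bar\xi_a\eta_{t-a}$. If $\bar\xi_a\ge K^{-1/2}$, then \eqref{eq:crude} gives $\xi_a\le1/K\le K^{-1/2}\bar\xi_a$. These terms contribute at most $K^{-1/2}T_t(1)\le K^{-1/2}/t$. The remaining $\xi_a$ sum to at most $K^{-1/2}$, and each is multiplied by $\eta_b\le2/t$.
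\end{proof}

\begin{lemma}\label{lem:key}
Let $n$ be large, let $1\le k\le\frac16\log_qn$, and suppose that $\sum_{n/2\le i\le n}\sigma_i\ge1/(10n)$. Then $\theta=\theta_n$ satisfies $\theta=1+O(1/n)$, and
\[
\sigma_n+c\sum_{i<n}\sigma_i\theta^{i-n}+\varepsilon\sum_{i=n-k}^n\sigma_i\le\frac c{en}+O(n^{-6/5}\log n).
\]
\end{lemma}

\begin{proof}
Since $T_n(\theta)\ge\sigma_n\theta^n$, Eq.~\eqref{eq:root} gives
\[
10n(\theta-1)\ge\theta^{n/2}\ge\binom{\lfloor n/2\rfloor}2(\theta-1)^2.
\]
Hence $\theta=1+O(1/n)$. Put $K=\lfloor n^{2/5}\rfloor$ and $m=n-2K$, and define
\[
P_t=\sum_{m\le i<t}(\eta_ip_{t-1-i}+\xi_ip'_{t-1-i}),\qquad
E_t=\sum_{m\le i<t}(\eta_i\xi_{t-i}+\xi_i\eta_{t-i}).
\]
Let $n-k\le t\le n$. As $2m>n$, the difference $\omega_t-E_t$ is the sum of the terms $\xi_a\eta_b$ with $a+b=t$ and $a,b<m$. These have $a,b>t-m\ge K$, so Lemma~\ref{lem:basic}(ii) gives $\omega_t=E_t+O(n^{-6/5})$. Therefore
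\[
P_{t+1}=P_t-E_t+\xi_t+\eta_t=P_t-\sigma_t+O(n^{-6/5}).
\]
Summing over these $t$ and using $P_{n+1}\ge0$, we obtain
\begin{equation}\label{eq:k1}
P_{n-k}\ge\sum_{i=n-k}^n\sigma_i-O(n^{-6/5}\log n).
\end{equation}
Applying Lemma~\ref{lem:basic}(i) to the factors $\xi_{n-i}$ and $\eta_{n-i}$ in $E_n$ gives
\begin{equation}\label{eq:k2}
\sigma_n\le\omega_n\le cP_n-\varepsilon P_{n-k}+O(n^{-6/5}).
\end{equation}

It remains to bound $P_n$. Since $\theta$ is the larger root, $\sum_{a<n}\xi_a\theta^a\ge1$. So for $1\le j\le2K$,
\[
\sum_{j\le a<n}\xi_a\theta^{a-j}\ge\theta^{-j}-\sum_{a<j}\xi_a=p_{j-1}-O(K/n).
\]
The same holds for $\eta$ and $p'$. In $\theta^{-n}T_n(\theta)$, keep only the terms with $a\ge m$ or $b\ge m$. Apply the last display to the terms with $b=n-j$, and its counterpart to those with $a=n-j$. By \eqref{eq:crude}, $\sum_{m\le i<n}(\xi_i+\eta_i)=O(K/n)$, so the errors total $O(K^2/n^2)$. The terms with $a,b\ge m$ have been counted twice, and they also total $O(K^2/n^2)$ because $\theta^n=O(1)$. Thus $\theta^{-n}T_n(\theta)\ge P_n-O(n^{-6/5})$.

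The maximum of $(z-1)z^{-n}$ for $z\ge1$ is $\frac1n(1-\frac1n)^{n-1}=\frac1{en}+O(n^{-2})$. Hence \eqref{eq:root} implies
\begin{equation}\label{eq:k3}
P_n+\sum_{i<n}\sigma_i\theta^{i-n}\le\frac1{en}+O(n^{-6/5}).
\end{equation}
Substituting \eqref{eq:k1} and \eqref{eq:k3} into \eqref{eq:k2} completes the proof.
\end{proof}

\begin{theorem}\label{thm:main}
For every $q\ge2$ there is an $n_0(q)$ such that, for $n\ge n_0(q)$ and $1\le k\le\frac16\log_qn$, every $q$-ary non-overlapping code $S$ satisfies
\begin{equation}\label{eq:main}
\sum_{j\ge0}F^{(k)}_js_{n-j}\le C(n,q).
\end{equation}
If equality holds, then every splitting of $S(z)$ is $k$-saturated.
\end{theorem}

\begin{proof}
Write the left side of \eqref{eq:main} as $q^n\Phi$, and take any splitting. If it is $k$-saturated, then $u_j\ge F^{(k)}_j$ for all $j$, after exchanging $X$ and $Y$ if necessary. Lemma~\ref{lem:ext} then gives \eqref{eq:main}.

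Suppose instead that it is not $k$-saturated and that $q^n\Phi\ge C(n,q)$. We derive a contradiction. Here $\varepsilon=q^{-k-1}\ge n^{-1/6}/q$, and Theorem~\ref{thm:B} gives
\begin{equation}\label{eq:low}
\Phi\ge\frac c{en}-O(n^{-2}\log n).
\end{equation}
By \eqref{eq:fib}, $F^{(k)}_j\le qF^{(k)}_{j-1}$ for $j\ge1$. For $j>k$ it follows that $F^{(k)}_{j-k-1}\ge q^{-k}F^{(k)}_{j-1}$, and then that $F^{(k)}_j\le q(1-\varepsilon)F^{(k)}_{j-1}$. Hence
\[
q^{-j}F^{(k)}_j\le c(1-\varepsilon)^{j-k}\qquad(j>k).
\]
In particular, the terms with $j>\sqrt n$ contribute $O(n^{-2})$ to $\Phi$. Put
\[
A=\sigma_n+c\sum_{1\le j\le k}\sigma_{n-j},\qquad B=c\sum_{k<j\le\sqrt n}\sigma_{n-j}.
\]
Then $\Phi\le A+(1-\varepsilon)B+O(n^{-2})$. By \eqref{eq:low} and $c/e>1/10$, Lemma~\ref{lem:key} applies. Since $\theta^{-j}=1-O(n^{-1/2})$ for $j\le\sqrt n$, it gives
\[
(1+\varepsilon)\Phi\le(1+\varepsilon)A+B+O(n^{-2})\le\frac c{en}+O(n^{-6/5}\log n).
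\]
Together with \eqref{eq:low}, this forces $\varepsilon=O(n^{-1/5}\log n)$, which is false for large $n$.
\end{proof}

The range of $k$ has the right order. Indeed, \eqref{eq:fib} and $F^{(k)}_j\le q^j$ imply $q^{-j}F^{(k)}_j\ge c(1-jq^{-k})$. So if $k\ge\log_q(2n)$ and $n$ is large, the code $\{01\}$ already violates \eqref{eq:main}.

\section{Non-overlapping codes with prescribed lengths}\label{sec-tight}

Our constructions choose $X$ first and then solve \eqref{eq:split} for $Y$.

\begin{lemma}\label{lem:suff}
Let $X=\sum_{t\ge1}x_tz^t$ and the polynomial $S(z)=\sum_{i\ge2}s_iz^i$ have nonnegative integer coefficients. Put $U=\sum_ju_jz^j=1/(1-X)$ and $G=\sum_tg_tz^t=1-(1-qz)U$. If
\[
\sum_{j\ge0}u_js_{t-j}\le g_t\qquad(1\le t\le\deg S(z)),
\]
then $S(z)$ is the length enumerator of a non-overlapping code.
\end{lemma}

\begin{proof}
The series $Y=G-S(z)U$ satisfies \eqref{eq:split}, and its coefficients up to degree $\deg S(z)$ are nonnegative integers. Extend this part of the solution to a splitting and apply Lemma~\ref{lem:split}.
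\end{proof}

Part (i) of the next theorem shows that none of the weights $F^{(k)}_1,\dots,F^{(k)}_k$ in \eqref{eq:main} can be increased. The other parts are needed in Section~\ref{sec-avg}.

\begin{theorem}\label{thm:tight}
Fix $q\ge2$ and $\delta>0$. For large $n$, each of the following is the length enumerator of a non-overlapping code:
\begin{enumerate}
\item[(i)] $z^{n-j}+\big(C(n,q)-(q-1)q^{j-1}\big)z^n$, for $1\le j\le\frac16\log_qn$;
\item[(ii)] $az^{n-1}+\big(C(n,q)-(q-1)a\big)z^n$, for integers $a$ with $0\le a\le(1-\delta)C(n-1,q)$;
\item[(iii)] $C(n,q)z^n+az^{n+1}$, for integers $a$ with $0\le a\le(1-\delta)C(n,q)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $k=\lfloor\frac16\log_qn\rfloor$ and take a splitting of $C(n,q)z^n$. By Theorem~\ref{thm:main}, we may assume that $X\equiv(q-1)(z+\dots+z^k)$, and hence $Y\equiv z$, modulo $z^{k+1}$. Let $X^*$ consist of the terms of $X$ of degree less than $n-k$, and put
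\[
Y^*=Y+(X-X^*)\frac{1-Y}{1-X^*}.
\]
Then $(1-X^*)(1-Y^*)=(1-X)(1-Y)$. Modulo $z^{k+1}$, the fraction equals
\[
\frac{(1-z)^2}{1-qz}=1+(q-2)z+\frac{(q-1)^2z^2}{1-qz}.
\]
So $Y^*$ has nonnegative coefficients up to degree $n$, and then in all degrees by \eqref{eq:rec}. We may therefore also assume that $\deg X<n-k$.

Lemma~\ref{lem:split} gives $w_n=C(n,q)$ and $y_n=0$. In the notation of Lemma~\ref{lem:suff}, we have $g_t=y_t\ge0$ for $t<n$, and $g_t=w_t$ for $n-k\le t\le n$. Also $u_j=(q-1)q^{j-1}$ for $1\le j\le k$.

For (i), Lemma~\ref{lem:suff} shows that it suffices to have $w_t\ge q^k$ for $n-k\le t<n$. For $2\le t<n$ we have $w_{t+1}\ge x_1y_t+x_ty_1\ge w_t$. If $w_{n-k}<q^k$, then $x_i,y_i\le q^k$ for $i\le n/2$, and so $w_{t+1}\le nq^kw_t$ for $n-k\le t<n$. This gives $C(n,q)\le q^k(nq^k)^k$, contrary to Theorem~\ref{thm:B}.

Next, Lemma~\ref{lem:basic}(ii) with $K=k$ shows that
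\[
\omega_t=\sum_{i=1}^k(q-1)q^{-i}\eta_{t-i}+o(1/n)\qquad(n-1\le t\le n+1),
\]
because $\xi_{t-1}=0$ and $\eta_2=\dots=\eta_k=0$. Hence $\omega_{t+1}=c\eta_t+\omega_t/q+o(1/n)$ for $t=n-1,n$. Using $\eta_{n-1}=\omega_{n-1}$, $\eta_n=0$ and Theorem~\ref{thm:B}, we find
\[
w_{n-1}\sim C(n,q)/q\sim C(n-1,q),\qquad w_{n+1}\sim C(n,q).
\]
The first estimate and Lemma~\ref{lem:suff} give (ii). For (iii), transfer $a$ from $y_{n+1}=w_{n+1}$ to $s_{n+1}$ in \eqref{eq:rec}.
\end{proof}

For more general distributions we use R\'enyi's expansion of $1$ in a real base~\cite{Renyi57}. Blackburn~\cite[Section 2]{Blackburn26} makes a similar choice, with base-$q$ digits, for fixed-length codes.

\begin{construction}\label{cons:beta}
Let $q-1<\beta<q$. Put $r_0=1$, and for $j\ge1$ put $x_j=\lfloor\beta r_{j-1}\rfloor$ and $r_j=\beta r_{j-1}-x_j$. Define $X$, $U$ and $G$ as in Lemma~\ref{lem:suff}.
\end{construction}

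Here $x_1=q-1$, $0\le x_j\le q-1$, $0\le r_j\le1$, and
\begin{equation}\label{eq:digits}
\sum_{j=1}^tx_j\beta^{t-j}=\beta^t-r_t.
\end{equation}
Let $d_j=q-1-x_j$ and $\Delta_t=u_t-u_{t-1}$. Both are nonnegative. Multiplying $1-X=(1-qz)/(1-z)+\sum_jd_jz^j$ by $(1-z)U$ gives $g_1=1$ and
\begin{equation}\label{eq:g}
g_t=\sum_{j=1}^td_j\Delta_{t-j}\ge0\qquad(t\ge2).
\end{equation}
Moreover, $\sum_jx_j\beta^{-j}=1$ implies $\sum_jd_j\beta^{-j}=(q-\beta)/(\beta-1)$, so
\begin{equation}\label{eq:d}
(\beta-1)\sum_{j=1}^td_j\beta^{t-j}\ge(q-\beta)\beta^t-(q-1).
\end{equation}

\begin{lemma}\label{lem:beta}
In Construction~\ref{cons:beta}, $u_t\le\min\{\beta^t,(q-1)q^{t-1}\}$ for $t\ge1$. If $n>q$ and $\beta=q(1-1/n)$, then
\[
g_t\ge\Big(c-\frac1n\Big)\frac{q^t}{en}-qt\qquad(2\le t\le n).
\]
\end{lemma}

\begin{proof}
The bound $u_t\le(q-1)q^{t-1}$ follows from $x_j\le q-1$. Since $1-X=(1-\beta z)\sum_jr_jz^j$, we have $\sum_jr_ju_{t-j}=\beta^t$. Thus $u_t\le\beta^t$, and
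\[
(1-1/\beta)\beta^t\le\sum_jr_j\Delta_{t-j}\le u_t\qquad(t\ge0).
\]
For $t\ge1$, this and \eqref{eq:digits} give
\[
\Delta_t=(q-2)u_{t-1}+\sum_{j=2}^tx_ju_{t-j}\ge(1-1/\beta)(\beta^t-\beta^{t-1}-r_t).
\]
So $\Delta_t\ge(1-1/\beta)^2\beta^t-1$ for all $t\ge0$. By \eqref{eq:g} and \eqref{eq:d},
\[
g_t\ge(q-\beta)(\beta-1)\beta^{t-2}-qt.
\]
Finally, substitute $\beta=q(1-1/n)$ and use $(1-1/n)^{t-2}\ge1/e$.
\end{proof}

\begin{theorem}\label{thm:char}
Fix $q\ge2$ and $\delta>0$. There is an $\alpha>0$ such that the following holds for large $n$. Let $s_i$ be nonnegative integers that vanish outside $[(1-\alpha)n,n]$, and put
\[
\kappa=\max_{(1-\alpha)n\le t\le n}\ \frac{s_t+(q-1)\sum_{j\ge1}q^{j-1}s_{t-j}}{C(t,q)}.
\]
A non-overlapping code with $s_i$ words of each length $i$ exists if $\kappa\le1-\delta$, and does not exist if $\kappa\ge1+\delta$.
\end{theorem}

\begin{proof}
Take $\alpha<\min\{\delta,1/2\}$. By Lemma~\ref{lem:beta} and Theorem~\ref{thm:B}, we have $g_t\ge(1-\alpha-o(1))C(t,q)$ for $(1-\alpha)n\le t\le n$. For smaller $t$ we have $g_t\ge0$. So Lemma~\ref{lem:suff} gives the first assertion.

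Now suppose that the code exists and that $\kappa>1$ is attained at $t$. Lemma~\ref{lem:key} applies at length $t$ with $k=1$. Since $\theta_t^{t-i}\le1+O(\alpha)$ whenever $s_i\ne0$, it gives $\kappa\le1+O(\alpha)+o(1)$. This is less than $1+\delta$ if $\alpha$ is small and $n$ is large.
\end{proof}

For $q=2$, Theorem~\ref{thm:char} allows $s_{n-1}=s_n=s_{n+1}=(\frac12-o(1))C(n,2)$. With Corollary~\ref{cor:avg}, this shows that the largest binary non-overlapping code of average length at most $n$ has $(\frac32+o(1))C(n,2)$ words.

We next remove all restrictions on the lengths. The necessity in the following theorem comes from Levenshtein's argument~\cite{Leven70} and is implicit in~\cite[Section 3]{Shen24}. Our contribution is the converse.

\begin{theorem}\label{thm:kraft}
Let $n_1,\dots,n_M\ge2$ be integers. If they are the word lengths of a $q$-ary non-overlapping code, then
\begin{equation}\label{eq:kraft}
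\sum_{i=1}^M\beta^{1-n_i}\le q-\beta\qquad\text{for some }\beta\in(0,q).
\end{equation}
Conversely, if \eqref{eq:kraft} holds, there is a $q$-ary non-overlapping code with word lengths $n_i+\nu$, where $\nu=1$ for $q\ge3$ and $\nu=2$ for $q=2$.
\end{theorem}

\begin{proof}
For necessity, take $t>\max_in_i$ and $\beta=q/\theta_t$ in \eqref{eq:root}. For the converse, by Lemma~\ref{lem:suff} we need a series $X$ such that
\[
N_t:=\sum_iu_{t-n_i-\nu}\le g_t\qquad(t\ge1).
\]
Each choice below has $g_t\ge0$, so we may assume $t\ge\nu+2$. As $n_i\ge2$, condition \eqref{eq:kraft} implies
\begin{equation}\label{eq:up}
\sum_i\gamma^{-n_i}\le\beta(q-\beta)/\gamma^2\qquad(\gamma\ge\beta).
\end{equation}
Write $\phi=(1+\sqrt5)/2$. There are three cases.

Case (i): $q\ge3$ and $\beta\le q-1$. Take $X=az$ with $a=\lceil\beta\rceil$, so that $u_j=a^j$ and $g_t=(q-a)a^{t-1}$. By \eqref{eq:up}, it suffices that $\beta(q-\beta)/a^2\le q-a$. This is clear for $a=1$. For $a\ge2$, the left side is at most $(q-a+1)/a\le q-a$.

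Case (ii): $q=2$ and $\beta<\phi$. Take $X=z+z^2$, so that $G=z+z^3U$ and $\phi^{j-1}\le u_j\le\phi^j$ for $j\ge0$. By \eqref{eq:up}, $N_t\le\phi^{t-4}\le u_{t-3}=g_t$.

Case (iii): $q\ge3$ and $\beta>q-1$, or $q=2$ and $\beta\ge\phi$. Use Construction~\ref{cons:beta} and put $v_t=u_t-\beta^{t-\nu}$. By \eqref{eq:digits},
\[
v_t=\sum_{j=1}^tx_jv_{t-j}-r_t\beta^{-\nu}\qquad(t\ge1).
\]
If $q\ge3$, then $x_1\ge2$ and $v_0\ge\beta^{-1}$. If $q=2$, then $x_1=x_2=1$ and $v_0\ge v_1\ge\beta^{-2}$. In both situations, induction gives $v_t\ge v_{t-1}\ge\beta^{-\nu}$ for $t\ge\nu$. Thus $\Delta_t\ge(\beta-1)\beta^{t-1-\nu}$ for $t\ge\nu$. Keeping the terms $j\le t-\nu$ in \eqref{eq:g} and using \eqref{eq:d}, we get
\[
g_t\ge(q-\beta)\beta^{t-1-\nu}-(q-1)/\beta.
\]
On the other hand, $u_j\le\beta^j$ and \eqref{eq:kraft} give $N_t\le(q-\beta)\beta^{t-1-\nu}<g_t+1$. As $N_t$ and $g_t$ are integers, $N_t\le g_t$.
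\end{proof}

There is no $q$ for which $\nu=0$ suffices. When all $n_i$ equal $n$, condition \eqref{eq:kraft} says that $M$ is at most the right side of \eqref{eq:lev}, and this is asymptotic to $C(n,q)/c$.

\section{The minimum average length}\label{sec-avg}

Let $\ell(M,q)$ be the minimum average length of a $q$-ary non-overlapping code with $M$ words. No bound is imposed on the longest word.

\begin{theorem}\label{thm:avg}
Let $n\ge3$, $C'=C(n-1,q)$, $C=C(n,q)$ and $C'<M\le C$. The terms $o(1)$ below are uniform in $M$ as $n\to\infty$.
\begin{enumerate}
\item[(i)] For all $q\ge3$,
\[
n-\frac{C'}M\le\ell(M,q)\le n-\frac{C'}M+\frac2{q-2}.
\]
\item[(ii)] For fixed $q\ge3$,
\[
\ell(M,q)=n-\frac1M\min\Big\{C',\Big\lfloor\frac{C-M}{q-2}\Big\rfloor\Big\}+o(1).
\]
For fixed $\delta>0$ and large $n$, the error term is zero whenever $|M-2C'|\ge\delta C'$.
\item[(iii)] For $q=2$,
\[
\ell(M,2)=\max\Big\{n-\frac{3C'}{2M},\ n+1-\frac{3C'}M\Big\}+o(1).
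\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The lower bound is Corollary~\ref{cor:avg} at length $n-1$. For the upper bound, put $h=\lceil q/2\rceil$ and $b=\lceil(M-C')/(h-1)\rceil$. The words $0^{n-2}a$ with $a\ne0$ show that $C'\ge q-1$, so $b\le M/(h-1)\le2M/(q-2)$. It therefore suffices to show that $\ell(M,q)\le n-(C'-b)/M$.

If $b>C'$, this follows from $\ell(M,q)\le n$. Otherwise take a splitting of $C'z^{n-1}$ with $x_1\ge h$, and transfer $b$ from $s_{n-1}$ to $y_{n-1}$. Afterwards $w_n\ge hb\ge M-C'+b$, so we may take $s_n=M-C'+b$. The resulting code has the required average length.

(ii) For a code with $M$ words and average length $\ell$, consider the integer $D=M(n-\ell)=\sum_i(n-i)s_i$. By (i), $D\le C'$. Bernoulli's inequality and Theorem~\ref{thm:main} with $k=1$ give
\[
M+(q-2)D=\sum_i\big(1+(q-2)(n-i)\big)s_i\le\sum_{j\ge0}(q-1)^js_{n-j}\le C,
\]
since the terms with $i>n$ are nonpositive. This proves the lower bound with no error term.

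For the upper bound, assume $\delta<1/2$ and recall that $C\sim qC'$. If $M\le(2-\delta)C'$, then Theorem~\ref{thm:tight}(iii) at length $n-1$ gives a code with $D=C'$. If $M\ge(2+\delta)C'$, let $a=\lfloor(C-M)/(q-2)\rfloor$. Then
\[
a\le\Big(1-\frac{\delta}{q-2}+o(1)\Big)C',\qquad C-(q-1)a\ge M-a.
\]
So Theorem~\ref{thm:tight}(ii), with surplus words of length $n$ deleted, gives a code with $D=a$. For the remaining $M$, delete words of length $n$ from the code just found for size $\lceil(2+\delta)C'\rceil$. This gives $D\ge(1-\delta-o(1))C'$, and $\delta$ is arbitrary.

(iii) Corollary~\ref{cor:avg} at lengths $n-2$ and $n-1$, together with Theorem~\ref{thm:B}, gives the lower bound. For the upper bound, let $(t,N)=(n-2,C'/2)$ if $M<3C'/2$, and $(t,N)=(n-1,C')$ otherwise. Then $N\sim C(t,2)$ and $3/2\le M/N\le3$. It suffices to show that $\ell(M,2)\le t+2-3N/M+o(1)$.

Let $(b_{t-1},b_t,b_{t+1},b_{t+2})$ be the convex combination of $N(\frac12,\frac12,\frac12,0)$ and $N(0,1,1,1)$ whose entries sum to $M$. Checking the two endpoints shows that $\sum_i(t+2-i)b_i=3N$. It also shows that, for $i=t-1,\dots,t+3$, the sums $b_i+\sum_{j\ge1}2^{j-1}b_{i-j}$ are at most $N/2$, $N$, $2N$, $4N$ and $7N$ respectively.

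Fix $0<\delta<1/10$. Put $s_i=\lfloor(1-2\delta)b_i\rfloor$ for $t-1\le i\le t+2$, and choose $s_{t+3}$ to make the total $M$. For large $n$ we have $s_{t+3}\le6\delta N+4\le(1-2\delta)N$. So Theorem~\ref{thm:char}, at length $t+3$, applies with $\kappa\le1-2\delta+o(1)$. The resulting code has average length $t+2-3N/M+O(\delta)$, and $\delta$ is arbitrary.
\end{proof}

\section{Conclusion}\label{sec-con}

We have strengthened the bound $|S|\le C(n,q)$ to a weighted inequality whose first $\lfloor\frac16\log_qn\rfloor$ weights are optimal for fixed $q$ and large $n$. At a given integer average length, variable-length codes are no larger than the best fixed-length codes when $q\ge3$, while for $q=2$ they gain an asymptotic factor of $3/2$.

We have not made $n_0(q)$ explicit. We also do not know whether Theorem~\ref{thm:main} extends to $k\le(1-o(1))\log_qn$, or whether $\nu=1$ suffices for $q=2$ in Theorem~\ref{thm:kraft}.

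\end{document}
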